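# A SHORT ANALYSIS OF THE FIRST-ORDER ALGORITHM FOR THE MINIMUM VOLUME COVERING ELLIPSOID OF ELLIPSOIDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $m$ full-dimensional ellipsoids in $\mathbb R^n$, $n\ge2$. Let $\epsilon>0$ and $\delta=(1+\epsilon)^{2/n}-1$. Yıldırım [*SIAM J. Optim.*, 17 (2006), pp. 621–641] proved that a first-order algorithm finds a $(1+\epsilon)$-approximation to their minimum volume covering ellipsoid in $O(n(\log n+\delta^{-1}))$ iterations and $O(mn^{O(1)}(\log n+\delta^{-1}))$ operations. We give a short, self-contained proof for the same algorithm, including its core set and rounding guarantees. A single integral bounds the number of iterations by $4(n+1)(\log n+2/\delta)$, and no semidefinite programming is used. We count real arithmetic operations, comparisons, and square roots. The exact farthest points prescribed by the algorithm also require one polynomial root each. In a separate section, we show that a variant with approximate farthest points achieves bounds of the same form without these roots.

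**Key words.** minimum volume covering ellipsoids, Frank–Wolfe method, core sets, rounding, trust region subproblem

**AMS subject classifications.** 90C25, 90C20, 65K05

## 1. Introduction

Let $\mathcal E_1,\dots,\mathcal E_m\subset\mathbb R^n$ be full-dimensional ellipsoids with convex hull $\mathcal S$, and write $\mathrm{MVCE}(\mathcal S)$ for the ellipsoid of least volume that contains $\mathcal S$. We assume $n\ge2$, the case of intervals being trivial. An ellipsoid $\mathcal E\supseteq\mathcal S$ is a *$(1+\epsilon)$-approximation* to $\mathrm{MVCE}(\mathcal S)$ if $\operatorname{vol}\mathcal E\le(1+\epsilon)\operatorname{vol}\mathrm{MVCE}(\mathcal S)$. It is a *$\rho$-rounding* of $\mathcal S$ if shrinking it about its center by the factor $1/\rho$ places it inside $\mathcal S$.

Yıldırım [15] extended to this setting the algorithm for point sets of Khachiyan [7] and Kumar and Yıldırım [8]. With $\delta=(1+\epsilon)^{2/n}-1$, the main result [15, Theorems 4.7 and 4.8] states that the extension returns a $(1+\epsilon)$-approximation within

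$$
O\big(n(\log n+\delta^{-1})\big)\ \text{iterations and}\ O\big(mn^{O(1)}(\log n+\delta^{-1})\big)\ \text{operations}.\tag{1}
$$

The algorithm also yields a $(1+\delta)n$-rounding and a core set, that is, a small finite subset of $\mathcal S$ whose MVCE has nearly the same volume. Our purpose is to prove these statements by elementary means.

Several later works treat finite point sets. Todd [12] sharpens the term $\log n$ to $\log\log n$. Zhao and Freund [16] place Khachiyan's method in a general theory of Frank–Wolfe methods for barrier functions. Both analyses, like those in [7, 8, 15], estimate an initial and a final phase separately. Short proofs are known for other algorithms, but they do not give (1). The method of Cohen, Cousins, Lee, and Yang [5] keeps a weight on every input point. The local search of Bhaskara, Mahabadi, and Vakilian [3] gives smaller core sets, but its iteration bound is at least quadratic in $1/\delta$.

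We simplify each of the three parts of the proof in [15].

1. *The starting ellipsoid.* The original estimate combines John's theorem, a volume bound of Betke and Henk [2], duality in $\mathbb R^{n+1}$, and a projection argument. We retain only the enclosing parallelepiped of [2] and compare two determinants. This also improves the estimate.
2. *The iteration count.* The original argument distinguishes large and small errors and then counts the iterations needed for each halving of the error. We charge each iteration to the interval through which the volume gap falls. These intervals do not overlap, so one integral counts all iterations, without cases or phases. Comparing a sum with an integral is of course a standard device.
3. *The farthest point.* The original proof uses semidefinite duality, a rank-one decomposition [11], and complexity results [10] that rest on the first-order theory of the reals. We use instead a polynomial introduced by Gander, Golub, and von Matt [6], and prove the property we need in a few lines.

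As in [15], arithmetic operations, comparisons, and square roots of real numbers have unit cost. One further point about the model must be made explicit. Finding an exact farthest point of an ellipsoid includes finding the largest eigenvalue of a positive definite matrix, which these operations cannot do in general. In [15], such algebraic numbers are supplied by [10] and then used as ordinary reals. We obtain them by *root extraction*, which returns the largest real root of a univariate polynomial. Remark 1 shows that the roots we request are available whenever the exact farthest points are.

Sections 2–4 contain the whole proof of (1) and of the core set property, and section 5 treats rounding. Section 6, which is not needed for these results, removes root extraction by using approximate farthest points. Section 7 contains closing comments.

**1.1. Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\succeq$, $\succ$ for the semidefinite order. For $C\succ0$, let $\|x\|_C=(x^TCx)^{1/2}$ and

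$$
\mathcal E(w,C):=\{x:(x-w)^TC^{-1}(x-w)\le1\}.
$$

The volume of this ellipsoid is proportional to $(\det C)^{1/2}$. Ellipsoids are always scaled about their centers. After $m$ Cholesky factorizations, costing $O(mn^3)$ operations, the input has the form $\mathcal E_i=\{c^i+L^iz:\|z\|\le1\}$. Logarithms are natural unless a base is shown.

## 2. Preliminaries

Let $\mathcal X$ consist of finitely many points $x^j$ with weights $u_j\ge0$ that sum to one. Put

$$
w:=\sum_ju_jx^j,\qquad C:=n\sum_ju_j(x^j-w)(x^j-w)^T.\tag{2}
$$

If $C\succ0$, we call $\mathcal F=\mathcal E(w,C)$ the *trial ellipsoid* of the weighted set. The following is the usual weak duality inequality.

**Lemma 2.1.** $\operatorname{vol}\mathcal F\le\operatorname{vol}\mathrm{MVCE}(\mathcal X)$.

*Proof.* If $\mathcal X\subseteq\mathcal E(c,P)$, then

$$
1\ge\sum_ju_j\|x^j-c\|_{P^{-1}}^2=\frac{\operatorname{trace}(P^{-1}C)}n+\|w-c\|_{P^{-1}}^2\ge\Big(\frac{\det C}{\det P}\Big)^{1/n},
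$$

by the arithmetic–geometric mean inequality for the eigenvalues of $P^{-1}C$. $\square$

We turn to maximization over the unit ball. The polynomial below comes from [6]; see also [1], which treats the singular case. Identity (3) is the classical optimality certificate for trust region problems [9].

**Proposition 2.2.** *Let $q(z)=z^TAz+2b^Tz+\gamma$ with $A\succeq0$, and let $N(\lambda):=(\lambda I-A)^2-bb^T$. The polynomial $\det N(\lambda)$ has a largest real root $\lambda^*$. The matrix $H:=\lambda^*I-A$ is positive semidefinite, and $Hz=b$ has a solution $z^*$ of norm one. This vector maximizes $q$ over the unit ball and can be found with $O(n^4)$ operations and one root extraction.*

*Proof.* The matrix $N(\lambda)$ is positive definite for large $\lambda$, but not for $\lambda=\lambda_{\max}(A)$. Let $\lambda^*\ge\lambda_{\max}(A)\ge0$ be the largest value at which it is not positive definite. By continuity, $N(\lambda^*)$ is positive semidefinite and singular. Hence $\lambda^*$ is the largest real root, and $|b^Ty|\le\|Hy\|$ for all $y$.

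It follows that $b$ is orthogonal to $\ker H$, so $b=H\bar z$ for some $\bar z=Hy$. Moreover, $\|\bar z\|^2=b^Ty\le\|\bar z\|$, so $\|\bar z\|\le1$. If $H$ is singular, add a vector of $\ker H$ to $\bar z$ to reach norm one. Otherwise, the singularity of $N(\lambda^*)=H(I-\bar z\bar z^T)H$ forces $\|\bar z\|=1$. This gives $z^*$. Completing the square,

$$
q(z)+\lambda^*(1-\|z\|^2)=q(z^*)-(z-z^*)^TH(z-z^*)\qquad\text{for all }z,\tag{3}
$$

so $q(z)\le q(z^*)$ on the unit ball.

The polynomial has degree $2n$ and is found by interpolation from $2n+1$ determinants, in $O(n^4)$ operations. Given $\lambda^*$, the rest takes $O(n^3)$ operations. $\square$

*Remark 1.* By (3), every maximizer $z$ satisfies $Hz=b$ and $\lambda^*\|z\|^2=\lambda^*$. Therefore $\lambda^*=z^TAz+b^Tz$, and any model of computation that supplies an exact maximizer supplies this root as well.

## 3. Initial volume approximation

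The starting points are chosen as in [15, Algorithm 3.1].

**Algorithm 3.1.** For $k=1,\dots,n$:

1. Choose $b^k\ne0$ orthogonal to $v^1,\dots,v^{k-1}$.
2. Let $x^{2k-1}$ maximize and $x^{2k}$ minimize $(b^k)^Tx$ over $\bigcup_i\mathcal E_i$.
3. Set $v^k:=(x^{2k-1}-x^{2k})/2$.

The extrema of $b^Tx$ over $\{c+Lz:\|z\|\le1\}$ occur at $c\pm LL^Tb/\|L^Tb\|$, so $O(mn^3+n^4)$ operations suffice. Give each of $x^1,\dots,x^{2n}$ the weight $1/(2n)$, call the resulting weighted set $\mathcal X_0$, and define $w^0,C^0$ by (2).

**Lemma 3.1.** *We have $C^0\succ0$, and $\mathcal F_0:=\mathcal E(w^0,C^0)$ satisfies $\operatorname{vol}\mathrm{MVCE}(\mathcal S)\le n^{n/2}\operatorname{vol}\mathcal F_0$.*

*Proof.* Since $\mathcal S$ has positive width in every direction, we may scale $b^k$ so that $(b^k)^Tv^k=1$. Let $B$ and $V$ have columns $b^k$ and $v^k$. Then $B^TV$ is triangular with unit diagonal, so $\det B\det V=1$. With $y^k:=(x^{2k-1}+x^{2k})/2$,

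$$
C^0=VV^T+\sum_k(y^k-w^0)(y^k-w^0)^T\succeq VV^T\succ0.
$$

Let $c$ solve the $n$ equations $(b^k)^Tc=(b^k)^Ty^k$. Every $x\in\mathcal S$ has $|(b^k)^T(x-c)|\le1$ for all $k$, and hence $\|B^T(x-c)\|^2\le n$. Thus $\mathcal S\subseteq\mathcal E(c,P)$ for $P=n(BB^T)^{-1}$, and $\det P=n^n(\det V)^2\le n^n\det C^0$. $\square$

## 4. The first-order algorithm

The following is [15, Algorithm 4.1], with $C^k$ in place of the matrix denoted there by $(M^k)^{-1}$.

**Algorithm 4.1.** Given $\epsilon>0$, set $\delta:=(1+\epsilon)^{2/n}-1$ and run Algorithm 3.1. For $k=0,1,\dots$:

1. Let $\mathcal F_k=\mathcal E(w^k,C^k)$ be the trial ellipsoid of $\mathcal X_k$, and put $f_k(x):=(x-w^k)^T(C^k)^{-1}(x-w^k)$.
2. Let $x^{2n+k+1}$ maximize $f_k$ over $\bigcup_i\mathcal E_i$, and put $\epsilon_k:=f_k(x^{2n+k+1})-1$.
3. If $\epsilon_k\le\delta$, return $\sqrt{1+\epsilon_k}\,\mathcal F_k$ and $\mathcal X_k$.
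4. Put $\beta_k:=\epsilon_k/[(n+1)(1+\epsilon_k)]$. Form $\mathcal X_{k+1}$ by multiplying all weights by $1-\beta_k$ and adding $x^{2n+k+1}$ with weight $\beta_k$.

With $d^k:=x^{2n+k+1}-w^k$, definition (2) gives

$$
w^{k+1}=w^k+\beta_kd^k,\qquad C^{k+1}=(1-\beta_k)\big(C^k+n\beta_kd^k(d^k)^T\big)\succ0.\tag{4}
$$

In particular, the weights need not be stored. We measure progress by the volume gap

$$
h_k:=\frac2n\log\frac{\operatorname{vol}\mathrm{MVCE}(\mathcal S)}{\operatorname{vol}\mathcal F_k}.
$$

Since $f_k$ is convex, $\mathcal S\subseteq\sqrt{1+\epsilon_k}\,\mathcal F_k$. Together with Lemmas 2.1 and 3.1, this yields

$$
0\le h_k\le\log(1+\epsilon_k)\le\epsilon_k,\qquad h_0\le\log n.\tag{5}
$$

The next lemma is a form of Khachiyan's progress estimate [7] that holds for errors of every size.

**Lemma 4.1.** *Whenever step 4 is executed,*

$$
(h_k-h_{k+1})(1+\epsilon_k^{-2})\ge\frac1{4(n+1)}.
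$$

*Proof.* By (4) and the determinant formula for a rank-one update,

$$
\frac{\det C^{k+1}}{\det C^k}=(1-\beta_k)^n\big(1+n\beta_k(1+\epsilon_k)\big)=(1-\beta_k)^{n+1}(1+\epsilon_k).\tag{6}
$$

Put $g:=\epsilon_k/(1+\epsilon_k)=(n+1)\beta_k\in(0,1)$. Taking logarithms,

$$
\begin{aligned}
n(h_k-h_{k+1})&=(n+1)\log\Big(1-\frac g{n+1}\Big)-\log(1-g)\\
&=\sum_{j\ge2}\big(1-(n+1)^{1-j}\big)\frac{g^j}j\ \ge\ \frac{ng^2}{2(n+1)}.
\end{aligned}\tag{7}
$$

Finally, $g^{-2}=(1+\epsilon_k^{-1})^2\le2(1+\epsilon_k^{-2})$. $\square$

We can now prove the main result.

**Theorem 4.2.** *For every $\epsilon>0$, Algorithm 4.1 stops at an index*

$$
\kappa\le4(n+1)(\log n+2/\delta).
$$

*It returns an ellipsoid $\mathcal E\supseteq\mathcal S$ and a set $\mathcal X_\kappa\subseteq\bigcup_i\mathcal E_i$ of at most $2n+\kappa$ points such that*

$$
\operatorname{vol}\mathcal E\le(1+\epsilon)\operatorname{vol}\mathrm{MVCE}(\mathcal X_\kappa)\le(1+\epsilon)\operatorname{vol}\mathrm{MVCE}(\mathcal S).\tag{8}
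$$

*It uses $O(mn^5(\log n+\delta^{-1}))$ operations, including one root extraction per ellipsoid in each execution of step 2.*

*Proof.* Suppose that the algorithm does not stop at index $k$. By (5), $\epsilon_k\ge\max\{s,\delta\}$ for every $s\le h_k$. Lemma 4.1 therefore gives $h_{k+1}<h_k$ and

$$
\frac1{4(n+1)}\le\int_{h_{k+1}}^{h_k}\Big(1+\frac1{\max\{s,\delta\}^2}\Big)\,ds.\tag{9}
$$

These intervals of integration do not overlap and lie in $[0,\log n]$. The integral over $[0,\log n]$ is at most $\log n+2/\delta$, which proves the bound on $\kappa$.

At termination, $\operatorname{vol}\mathcal E\le(1+\delta)^{n/2}\operatorname{vol}\mathcal F_\kappa=(1+\epsilon)\operatorname{vol}\mathcal F_\kappa$. Lemma 2.1 and $\mathcal X_\kappa\subseteq\mathcal S$ give (8).

Step 2 consists of applying Proposition 2.2 to the $m$ functions $z\mapsto f_k(c^i+L^iz)$. This takes $O(mn^4)$ operations, which dominates both the update (4) and the initialization. $\square$

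*Remark 2.* The same integral gives the $\log\log n$ refinement known for point sets [12]. Put $\theta=\log(1+\epsilon_k)$ and $\tau=\log(1+\delta)$. Keeping all terms in (7) and using $e^{-\theta}\ge(2-\theta)/(2+\theta)$ gives

$$
(n+1)(h_k-h_{k+1})\ge\theta-1+e^{-\theta}\ge\theta^2/(2+\theta).
$$

Since $\theta\ge\max\{h_k,\tau\}$, integrating $\max\{s,\tau\}^{-1}+2\max\{s,\tau\}^{-2}$ yields

$$
\kappa\le(n+1)\big(1+4/\tau+\log\max\{1,\tau^{-1}\log n\}\big).
$$

## 5. Rounding

The rounding guarantee follows from the elementary variance inequality of Bhatia and Davis [4], whose proof we include. Xiong and Freund [13, Lemma 2.4] use the same device for rounding.

**Proposition 5.1.** *Let $\mathcal F=\mathcal E(w,C)$ be the trial ellipsoid of a weighted set $\mathcal X\subseteq\mathcal S$. If $\mathcal S\subseteq\sqrt\alpha\,\mathcal F$, then $\sqrt\alpha\,\mathcal F$ is an $\alpha n$-rounding of both $\operatorname{conv}\mathcal X$ and $\mathcal S$. In particular, Algorithm 4.1 returns a $(1+\delta)n$-rounding of $\operatorname{conv}\mathcal X_\kappa$ and of $\mathcal S$.*

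*Proof.* Fix $y\ne0$. The maximum of $y^T(x-w)$ over $\sqrt\alpha\,\mathcal F$ is $R:=(\alpha y^TCy)^{1/2}$. Put $t_j:=y^T(x^j-w)\ge-R$ and $r:=\max_jt_j$. By (2),

$$
0\le\sum_ju_j(r-t_j)(R+t_j)=rR-\frac{R^2}{\alpha n}.
$$

Thus $r\ge R/(\alpha n)$ in every direction $y$. By separation, $\operatorname{conv}\mathcal X$ contains the copy of $\sqrt\alpha\,\mathcal F$ scaled by $1/(\alpha n)$. $\square$

## 6. Extension to approximate farthest points

In this section, only arithmetic operations, comparisons, and square roots are allowed. It is well known that $\lambda^*$ can be approximated by a one-dimensional search [9, 14]. Starting a new bisection in each iteration would add a factor $\log(1/\delta)$ to (1). We avoid it by carrying the search interval over from one iteration to the next. We are not aware of an earlier version of the resulting amortized bound.

**6.1. A single quadratic.** In the notation of Proposition 2.2, let

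$$
\nu:=q(z^*),\qquad U(\lambda):=\sup_{z\in\mathbb R^n}\{q(z)+\lambda(1-\|z\|^2)\}\ge\nu.
$$

Substituting $z=z^*+y$ and using (3) gives

$$
\phi(s):=U(\lambda^*+s)-\nu=\sup_y\{-2s\,y^Tz^*-s\|y\|^2-y^THy\}.
$$

Hence $\phi$ is convex, with values in $[0,\infty]$, and

$$
\phi(s)\le s,\qquad\phi(s)\le\phi(-s)\qquad(s\ge0).\tag{10}
$$

For the second inequality, replace $y$ by $-y$. Since $\phi(0)=0$, the function $\phi$ is nondecreasing on $[0,\infty)$.

**Lemma 6.1.** *Given $\lambda$, one can decide in $O(n^3)$ operations whether $\lambda>\lambda^*$. If so, $O(n^3)$ further operations yield $U(\lambda)$ and a unit vector $z(\lambda)$ with*

$$
U(\lambda)-q(z(\lambda))\le n\,(U(\lambda)-\nu).
$$

*Proof.* Put $G:=\lambda I-A$. We claim that $\lambda>\lambda^*$ if and only if $G\succ0$ and $a:=G^{-1}b$ has norm less than one. Both directions follow from $N(\lambda)=G(I-aa^T)G$, because these two conditions persist when $\lambda$ increases.

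When they hold, the supremum defining $U(\lambda)$ is attained at $a$, and $U(\lambda)-q(z)=\|z-a\|_G^2$ for unit vectors $z$. Compute a $G$-orthonormal basis $p^1,\dots,p^n$. The lines $a+\mathbb Rp^j$ meet the unit sphere in $2n$ points. Let $z(\lambda)$ be one of these at the least $G$-distance $\rho$ from $a$. The unit ball contains the points $a\pm\rho p^j$, and their convex hull contains the $G$-ball of radius $\rho/\sqrt n$ about $a$. Therefore $U(\lambda)-\nu=\|z^*-a\|_G^2\ge\rho^2/n$. $\square$

**6.2. A sequence of quadratics.** An *$\eta$-maximizer* is a feasible point whose value is within $\eta$ of the maximum.

**Proposition 6.2.** *Let $\eta>0$ and $q_{-1}:=0$. Suppose that convex quadratics $q_0,\dots,q_\kappa$ arrive one at a time, each with a number $D_k$ such that $|q_k-q_{k-1}|\le D_k$ on the unit ball. An $\eta$-maximizer of each over the ball can be found on its arrival, at a total cost of*

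$$
O\Big(n^3\sum_{k=0}^\kappa\log\big(n(2+D_k/\eta)\big)\Big)\ \text{operations}.
$$

*Proof.* For a given $q$, put $\Lambda:=\{\lambda:U(\lambda)\le\nu+\eta/n\}$. Call an interval $[r-\ell,r)$ a *bracket* for $q$ if it contains $\lambda^*$ and $\Lambda\subseteq(\lambda^*-2\ell,\lambda^*+2\ell)$. By (10), every bracket has $2\ell>\eta/n$. For $q=0$ we have $\lambda^*=0$ and $\Lambda=[0,\eta/n]$, so we start with the bracket $[0,\eta)$.

*Halving.* Given a bracket, compute $z(r)$. If $U(r)-q(z(r))\le\eta$, then $z(r)$ is an $\eta$-maximizer, and we report it. Otherwise, Lemma 6.1 gives $\phi(\ell)\ge\phi(r-\lambda^*)>\eta/n$. By (10), $\Lambda\subseteq(\lambda^*-\ell,\lambda^*+\ell)$. The half of the interval that contains $\lambda^*$ is therefore again a bracket. We identify it by Lemma 6.1 and repeat.

*Widening.* Let $\tilde q$ be the next quadratic, with $|\tilde q-q|\le D$ on the ball, and mark its associated quantities with tildes. Evaluating at $0$ and at opposite unit vectors bounds the constant, linear, and quadratic parts of $\tilde q-q$ by $D$, $D\|z\|$, and $2D\|z\|^2$. Thus $|\tilde q(z)-q(z)|\le\Delta(1+\|z\|^2)$ for all $z$, where $\Delta:=3D$. Consequently,

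$$
U(\lambda+\Delta)\le\tilde U(\lambda)+2\Delta,\qquad\tilde\nu\le\nu+\Delta.
$$

Put $t:=n\Delta/\eta$. Every $\lambda\in\tilde\Lambda$ satisfies $\phi(\lambda+\Delta-\lambda^*)\le(1+3t)\eta/n$. Since $\phi(0)=0$ and $\phi(\pm2\ell)>\eta/n$, convexity gives $|\lambda+\Delta-\lambda^*|<2\ell(1+3t)$. Also $\Delta\le2\ell t$, so $|\lambda-\lambda^*|<2\ell(1+4t)$. Enlarging the interval about its midpoint by the factor $5+16t$ makes it contain $\tilde\Lambda$, and hence makes it a bracket for $\tilde q$.

The length starts at $\eta$ and always exceeds $\eta/(2n)$. The total number of halvings is therefore at most $\log_2(2n)+\sum_k\log_2(5+48nD_k/\eta)$. Each halving and each report costs $O(n^3)$ operations. $\square$

**6.3. The modified algorithm.** Let $\bar\delta$ be the largest of $1,\frac12,\frac14,\dots$ with $(1+\bar\delta)^n\le(1+\epsilon)^2$. Then $\min\{1,\delta/2\}\le\bar\delta\le\delta$. Put $\eta:=\bar\delta/2$, and change Algorithm 4.1 in two places.

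- In step 2, compute an $\eta$-maximizer of $f_k$ over each $\mathcal E_i$ and use the best of them.
- In step 3, stop when $\epsilon_k\le\eta$, and return $\sqrt{1+\bar\delta}\,\mathcal F_k$ and $\mathcal X_k$.

**Theorem 6.3.** *The modified algorithm stops after $\kappa=O(n(\log n+\delta^{-1}))$ iterations. Its output satisfies (8) and is a $(1+\delta)n$-rounding of $\mathcal S$. It can be implemented with $O(mn^6(1+\delta^{-1}))$ arithmetic operations, comparisons, and square roots.*

*Proof.* We have $f_k\le1+\epsilon_k+\eta$ on $\mathcal S$. Hence the output covers $\mathcal S$, and Lemma 2.1 and Proposition 5.1 give its stated properties.

Before termination, $f_k\le1+2\epsilon_k$ on $\mathcal S$, so $0\le h_k\le2\epsilon_k$. Lemma 4.1 did not use the optimality of the new point. For any $t\ge\eta$, we may therefore apply (9) to the iterations with $\epsilon_k>t$, replacing $\max\{s,\delta\}$ by $\max\{s/2,t\}$. This gives

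$$
\#\{k:\epsilon_k>t\}\le4(n+1)(\log n+4/t).\tag{11}
$$

The case $t=\eta$ bounds $\kappa$.

For each $i$, we apply Proposition 6.2 to $q_k(z)=f_k(c^i+L^iz)$. We claim that $D_0=4n^n$ and $D_{k+1}=6\epsilon_k$ are valid choices.

First, consider a step toward any $x\in\mathcal S$ with $f_k(x)>1$. By (6), it would multiply $\det C^k$ by at least $f_k(x)/4$, since $(1-\frac1{n+1})^{n+1}\ge\frac14$. By Lemma 2.1, this factor is at most $e^{nh_k}\le n^n$. Thus $0\le f_k\le4n^n$ on $\mathcal S$ for every $k$.

Next, fix $k<\kappa$ and $x\in\mathcal S$, and let $\sigma:=\|x-w^k-\beta_kd^k\|^2_{(C^k)^{-1}}$. Expanding the square and using $f_k(x)\le2(1+\epsilon_k)$ gives

$$
|\sigma-f_k(x)|\le(2\sqrt2+\beta_k)\,\beta_k(1+\epsilon_k)\le2\epsilon_k.
$$

In particular, $\sigma\le4(1+\epsilon_k)$. By (4), $(1-\beta_k)C^k\preceq C^{k+1}\preceq(1+\epsilon_k)C^k$. With $g=\epsilon_k/(1+\epsilon_k)\ge2\beta_k$, inversion yields $|f_{k+1}(x)-\sigma|\le g\sigma\le4\epsilon_k$. This proves the claim.

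Finally, (11) gives

$$
\sum_{k<\kappa}\log\frac{\epsilon_k}\eta=\int_\eta^{4n^n}\#\{k:\epsilon_k>t\}\,\frac{dt}t\le4(n+1)\Big(\log n\,\log\frac{4n^n}\eta+\frac4\eta\Big)=O(n^3/\eta).
$$

The sum in Proposition 6.2 exceeds the left-hand side by at most $\kappa\log(8n)+\log(n(2+4n^n/\eta))$, which is also $O(n^3/\eta)$. Each ellipsoid thus accounts for $O(n^6/\eta)$ operations, and this dominates the remaining work. $\square$

## 7. Concluding remarks

The iteration bound rests on three facts: the volume gap starts at no more than $\log n$, never exceeds the current error, and decreases as in Lemma 4.1. None of them depends on the input sets being ellipsoids. The iteration, core set, and rounding bounds therefore hold for any compact set with a full-dimensional convex hull, provided that the required linear and quadratic maximizers are supplied. The ellipsoidal structure matters only for the cost of finding those points. We have not tried to optimize the powers of $n$ in the operation counts.
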